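# Balanced Group Effects in Difference-in-Differences: Efficient Inference over Many Balancing Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The balanced group average treatment effect on the treated (BGATT) depends on which covariates are balanced. Bearth, van 't Hoff and Johansen (2026) prove efficient asymptotic normality for one balancing set fixed in advance. We give a finite-sample expansion that holds uniformly over any family of balancing sets. The leading error is $\sqrt{\log(2w)/n}$, where the *width* $w$ is the largest number of mutually non-nested sets in the family. For nested sets, the original product rates therefore yield efficient estimates and simultaneous confidence bands of length $O(n^{-1/2})$, with no logarithmic loss. Ordinary cross-fitting can fail under these rates, so we construct a new estimator. Lower bounds for every family show that the result is sharp. With bounded outcomes, the product rates guarantee simultaneous $\sqrt n$-estimability if and only if $w=O(1)$ and the longest nested sequence has length $h$ with $\log\log h=O(\sqrt n)$.

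## 1 Introduction

Difference-in-differences (DiD) studies often report that a policy helps one group more than another. Part of such a gap may arise because the groups differ in education, age or occupation. Bearth, van 't Hoff and Johansen (2026), henceforth BHJ, remove this part by evaluating both groups at a common distribution of chosen covariates. Their main theorem shows that a cross-fitted estimator of the resulting BGATT is asymptotically normal and efficient when two products of nuisance errors are $o_p(n^{-1/2})$.

That theorem concerns a single balancing set. To learn which covariates account for a gap, however, a researcher must try many sets, and will usually emphasize those at which the gap closes. Pointwise intervals do not support this practice. General results for many debiased estimates do support it, but they require faster nuisance rates and give error bounds that grow with the number of sets.

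This raises three questions: (i) what is the true cost of searching over balancing sets, (ii) when do the original product rates still suffice, and (iii) which estimator attains the optimum?

Our first contribution is structural. As covariates are added, the two balancing nuisances evolve as martingales. The influence functions along any nested sequence consequently have bounded complexity, however long the sequence is and however the covariates are distributed.

Our second contribution is the main result, a uniform version of BHJ's theorem. We add two steps to cross-fitting that impose this bounded complexity on arbitrary machine-learning fits, while increasing their errors by at most a constant factor. The estimator needs no knowledge of the error rates, and no entropy or stability condition on the learners.

Our third contribution is optimality. Let $a_\pi,a_g,a_e,a_m$ denote the four nuisance errors. For bounded outcomes, $a_ea_m\le a_g$, and every family with $\log\log h\le\sqrt n$, the minimax error over all its sets is of exact order
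$$\min\Big\{1,\ \sqrt{\log(2w)/n}+a_\pi a_g+a_ea_m\Big\}.$$
The threshold for $h$ is also of the right order.

Section 2 reviews related work. Sections 3 and 4 define the parameters and establish their martingale structure. Section 5 contains the estimator and main theorem, Section 6 the lower bounds, and Section 7 an extension. Section 8 concludes. Longer proofs are in the appendices.

## 2 Literature Review

Three lines of work bear on our results: doubly robust DiD, simultaneous inference, and minimax theory with black-box learners.

Doubly robust DiD estimators are developed by Sant'Anna and Zhao (2020) and Chang (2020), the latter using the cross-fitting of Chernozhukov et al. (2018). Bearth and Lechner (2025) introduce balanced group effects under unconfoundedness. Our starting point is BHJ, from whom we take the estimand, its identification and its efficient influence function. Statement numbers refer to their June 2026 version. Their December revision compares several balancing sets in an application.

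The closest results on simultaneous inference are Belloni et al. (2018) and Quintas-Martinez (2022). They treat general collections of parameters, with conditions on the number of parameters or the entropy of the estimated scores. For $N$ parameters, Corollary 2.4 of the latter paper requires error products of order $o((n\log N)^{-1/2})$, individual errors of order $o((\log N)^{-1/2})$, and $\log N=o(n^{1/3})$. For nested balancing sets we remove both logarithmic factors and allow doubly exponential $N$. In linear regression, Berk et al. (2013) show that protection against all submodels can cost a factor $\sqrt p$. Our rate for the family of all subsets is a semiparametric counterpart.

Our lower bounds use the structure-agnostic framework of Balakrishnan et al. (2023). Jin and Syrgkanis (2024) show that product rates are optimal in this framework for a single treatment effect. Further information about the nuisances permits improvements (Liu et al., 2017; Gu et al., 2026). Our product terms use the familiar random-sign construction (Robins et al., 2009). To our knowledge, the upper and lower bounds in terms of $w$ and $h$ are new.

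We borrow several tools. Identity (2) below is a form of the omitted-variable formula of Chernozhukov et al. (2021). The estimator uses adaptive bisection in the spirit of Birman and Solomjak (1967), and a choice of scale in the spirit of Lepski (1990). The width lower bound uses secret sharing (Ito et al., 1987; Benaloh and Leichter, 1990).

## 3 Setup and Definition of the BGATT Family

### 3.1 Setup and notation

We observe $n$ independent copies of $O=(Y_0,Y_1,D,Z,X)$. Here $D$ indicates treatment in period 1, $Z\in\{0,1\}$ is the group, and $X\in\mathbb R^p$. Write $Y=Y_1-Y_0$. Let $\mathcal S$ be a family of subsets of $\{1,\dots,p\}$ containing a nonempty set. For $S\in\mathcal S$, let $X_S$ be the corresponding subvector.

We fix a group $z$ and usually suppress it. Put $A=\mathbf 1\{Z=z\}$, $p_D=P(D=1)$, and
$$\begin{aligned}
e&=P(D=1\mid Z=z,X), & m&=E[Y\mid D=0,Z=z,X],\\
\pi_S&=P(Z=z\mid D=1,X_S), & g_S&=E[Y-m\mid D=1,Z=z,X_S].
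\end{aligned}$$
The $L^2(P)$ norm is $\|\cdot\|$, and $\mathbb E_N$ is an average over $N$ observations.

**Assumption 1 (DiD Design).** With $Y_t(\cdot)$ denoting potential outcomes, $E[Y_1(0)-Y_0(0)\mid D,Z,X]$ does not depend on $D$. There is no anticipation, and treatment does not affect $(X,Z)$.

**Assumption 2 (Overlap).** Almost surely, $\varepsilon\le P(D=1\mid Z,X)\le1-\varepsilon$, and $\pi_S\ge\varepsilon$ for all $S\in\mathcal S$ and both groups.

**Assumption 3 (Moments).** $E[Y^2\mid D,Z,X]\le B^2$, and $\|Y\|_{L^q}\le B$ for some $q\in(2,\infty]$.

These regularity conditions are somewhat stronger than BHJ's, who require a square-integrable score and no lower bound on $e$. Appendix B.3 gives the price of dropping that lower bound. Constants $c,C$ depend only on $(\varepsilon,B,q)$.

### 3.2 Balancing families

The BGATT for the balancing set $S$ is
$$\gamma_S=E\big[E[Y_1(1)-Y_1(0)\mid D=1,Z=z,X_S]\mid D=1\big].$$
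Its difference across the two groups, the DiBGATT, is denoted $\gamma^\Delta_S$.

A *chain* is a collection of nested sets. An *antichain* is a collection in which no set contains another. The *height* $h$ and *width* $w$ of $\mathcal S$ are the largest sizes of a chain and an antichain in $\mathcal S$. By Dilworth (1950), $\mathcal S$ can be partitioned into $w$ chains, and we fix such a partition. Define
$$d=\lceil\log_2(2h)\rceil,\qquad \ell=\log(nwd),\qquad \omega(a)=a\sqrt{\log(2w+1/a)},$$
with $\omega(0)=0$. The function $\omega$ is increasing and subadditive.

## 4 Identification, Decomposition and Interpretation

Proposition 1 of BHJ gives $\gamma_S=E[g_S\mid D=1]$. To compare different sets, define
$$u_S=\varepsilon/\pi_S,\qquad v_S=g_S/(4B),\qquad \mu(f)=E[DAf],\qquad \|f\|_\mu^2=\mu(f^2).$$
Then $u_S\in[0,1]$ and $v_S\in[-1/2,1/2]$.

**Proposition 1 (Decomposition along a Chain).** *Let Assumptions 1–3 hold, and let $S_1\subset\dots\subset S_H$ belong to $\mathcal S$. Conditionally on $D=1,Z=z$, the sequences $u_{S_t}$ and $v_{S_t}$ are martingales with respect to $\sigma(X_{S_t})$, and*
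$$\sum_t\|f_{S_{t+1}}-f_{S_t}\|_\mu^2\le1\qquad\text{for }f\in\{u,v\}.\tag{1}$$
*For $S\subset T$ in $\mathcal S$,*
$$\gamma_T-\gamma_S=\frac{4B}{\varepsilon p_D}\,\mu\big[(u_T-u_S)(v_T-v_S)\big].\tag{2}$$
*In particular, $\sum_t|\gamma_{S_{t+1}}-\gamma_{S_t}|\le4B/\varepsilon^2$.*

*Proof.* For bounded functions $f$ of $X_S$, we have $\mu(f/\pi_T)=E[Df]=\mu(f/\pi_S)$. This is the martingale property of $u$. That of $v$ follows from iterated expectations. Orthogonality of increments gives (1). Together with $p_D\gamma_S=\mu(g_S/\pi_S)$, it also gives (2). The last claim follows by Cauchy–Schwarz. ∎

Nested covariates thus draw on a fixed budget, and only a few of them can change the nuisances substantially. Non-nested sets share no such budget. This is why the width, and not the number of sets, determines the leading error.

## 5 Influence Function and Estimation

### 5.1 Influence functions for the family

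By Theorem 1 of BHJ, the efficient influence function of $\gamma_S$ is $\phi_S=(\psi_S-D\gamma_S)/p_D$, where
$$\psi_S=\frac{A}{\pi_S}\Big(D-(1-D)\frac{e}{1-e}\Big)(Y-m)+D\Big(1-\frac A{\pi_S}\Big)g_S.$$
We write this expression as $\psi(u_S,v_S,e,m)$.

**Theorem 1 (Size of the Influence-Function Process).** *Under Assumptions 1–3,*
$$E\max_{S\in\mathcal S}|\mathbb E_n\phi_S|\le C\sqrt{\log(2w)/n}.$$

*Proof.* See Appendix A. ∎

Fitted nuisances need not be martingales, and ordinary cross-fitting does not inherit this bound.

**Proposition 2 (Failure of Ordinary Cross-Fitting).** *Let $\mathcal S$ consist of the sets $\{1,\dots,j\}$, $j\le p$, where $p\to\infty$ at any rate. There are laws satisfying Assumptions 1–3 and fits with the following properties. The fits of $\pi_S,e,m$ are exact, and $\max_S\|\hat g_S-g_S\|\to0$. Yet the estimator that solves the empirical score equation has $\sqrt n\max_S|\hat\gamma_S-\gamma_S|\to\infty$ in probability.*

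*Proof.* Let $D,Z$ be fair coins and $Y,X_1,\dots,X_p$ fair signs, all independent. Then $g_S=\gamma_S=0$. Put $k=\min(p,n)$, $a=(\log k)^{-1/4}$ and $\hat g_{\{1,\dots,j\}}=aX_j$. The $j$th estimate equals a common $O_p(n^{-1/2})$ term plus $a\,\mathbb E_n[D(1-2A)X_j]/\mathbb E_nD$.

Given all $(D_i,A_i)$, the numerators are independent sums of about $n/2$ signs. By the Berry–Esseen theorem, each standardized sum exceeds $\frac12\sqrt{\log k}$ with probability at least $k^{-1/4}$ for large $k$. So one of the first $k$ does with probability tending to one. Finally, $a\sqrt{\log k}\to\infty$. ∎

### 5.2 Estimator Construction

Let $n\ge8$ be a multiple of four, and split the sample into four equal folds. The folds serve for training, screening, rounding and evaluation. We rotate these roles cyclically, so that each observation is evaluated once. Let $\hat\mu_1(f)$ and $\hat\mu_2(f)$ be the averages of $DAf$ in the screening and rounding folds.

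**Step 1: Estimation of nuisance components.** On the training fold, use any learners to fit $\hat e,\hat m$ and functions $\hat\pi_S,\hat g_S$ of $X_S$. Clip them to $[0,1-\varepsilon]$, $[-B,B]$, $[\varepsilon,1]$ and $[-2B,2B]$, respectively. Set $\hat u_S=\varepsilon/\hat\pi_S$ and $\hat v_S=\hat g_S/(4B)$.

**Step 2: Screening.** For $\kappa\in\mathcal K=\{2^j:j\in\mathbb Z,\ |j|\le\log_2n\}$, define
$$\rho_\kappa(x)=\frac{x^2}{\kappa+|x|},\qquad J_\kappa(x,y)=\rho_\kappa(x)+\rho_{1/\kappa}(y).$$
In a chain $S_1\subset\dots\subset S_H$ of the partition, give the integer interval $[s,t]$ the score
$$\hat J_\kappa[s,t]=\hat\mu_1\big[J_\kappa(\hat u_{S_t}-\hat u_{S_s},\ \hat v_{S_t}-\hat v_{S_s})\big].$$
Starting from $[1,H]$, repeatedly split the non-singleton interval with the largest score into two disjoint halves, as equal as possible. Stop after $n^2d$ splits, or when only singletons remain.

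Take the common refinement of these partitions over $\kappa$. For each $S$, let $S^-$ be the smallest set in its cell. We call the sets $S^-$ *retained*.

**Step 3: Rounding.** Treat each chain and each $f\in\{u,v\}$ separately. For $\delta$ in the grid $\{48\cdot2^j\sqrt{\ell/n}:j=0,1,\dots\}$, scan the retained sets in increasing order. The first is a $\delta$-*anchor*. A later set $T$ becomes an anchor if $\hat\mu_2[(\hat f_T-\hat f_{T'})^2]>\delta^2$, where $T'$ is the most recent anchor.

Call $\delta$ *crowded* if it produces more than $1+4/\delta^2$ anchors. No $\delta\ge1$ is crowded.

- If no grid value is crowded, set $\tilde f_T=\hat f_T$.
- Otherwise, let $\hat\delta$ be twice the largest crowded value. Set $\tilde f_T=\hat f_{T'}$, where $T'$ is the last $\hat\delta$-anchor contained in $T$.

**Step 4: Estimation and inference.** On the evaluation fold, compute $\hat\psi_S=\psi(\tilde u_{S^-},\tilde v_{S^-},\hat e,\hat m)$. Pool the four rotations and set
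$$\hat p_D=\max\{\mathbb E_nD,\varepsilon/2\},\qquad \hat\gamma_S=\frac{\mathbb E_n\hat\psi_S}{\hat p_D},\qquad \hat\phi_S=\frac{\hat\psi_S-D\hat\gamma_S}{\hat p_D},\qquad\hat\sigma_S^2=\mathbb E_n\hat\phi_S^2.$$
Draw independent fair signs $V_i$. Let $\hat c$ be the $(1-\alpha)$-quantile of $\max_S\sqrt n|\mathbb E_n[V\hat\phi_S]|/\hat\sigma_S$ given the data. The confidence band is $\hat\gamma_S\pm\hat c\,\hat\sigma_S/\sqrt n$.

Step 2 discards sets only in chains longer than $n^2$. Step 3 acts only when the fits move more than (1) allows. For a single balancing set both steps are inactive, and the estimator solves BHJ's score equation whenever $\mathbb E_nD\ge\varepsilon/2$.

### 5.3 Asymptotic Properties

For a given rotation and group, the errors of Step 1 are
$$a_\pi=\max_S\|\hat\pi_S-\pi_S\|,\quad a_g=\max_S\|\hat g_S-g_S\|,\quad a_e=\|A(\hat e-e)\|,\quad a_m=\|A(\hat m-m)\|.$$
Let $a$ be their sum. Taking the maximum over rotations and groups, define
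$$r_n=\max\Big\{a_\pi a_g+a_ea_m+\frac{\omega(a)}{\sqrt n}\Big\}+\Big(\frac\ell n\Big)^{1-1/q}.$$

**Theorem 2 (Uniform Linear Representation).** *Under Assumptions 1–3, for every family $\mathcal S$ and all learners in Step 1,*
$$E\Big[r_n^{-1}\max_{S\in\mathcal S}\big|\hat\gamma_S-\gamma_S-\mathbb E_n\phi_S\big|\Big]\le C.$$

*Proof.* See Appendix B.3. Screening leaves at most $e^{4\ell}$ sets and moves each target by a second-order amount. Rounding gives the fits polynomial covering numbers. Double robustness then controls the bias, and chaining controls the empirical process. ∎

The next assumption imposes BHJ's product rates on the largest errors in the family. It also states the consistency of the fits, which their proof uses.

**Assumption 4 (Product Rates).** For each rotation and group, $a=o_p(1)$ and $a_\pi a_g+a_ea_m=o_p(n^{-1/2})$.

**Theorem 3 (Asymptotic Normality and Simultaneous Bands).** *Let $P$, $p$ and $\mathcal S$ depend on $n$, and let Assumptions 1–4 hold with fixed $(\varepsilon,B,q)$. Suppose $w=O(1)$ and $\log d=o(n^{(q-2)/(2q-2)})$, where the exponent is $1/2$ if $q=\infty$.*

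*(i) The estimates are simultaneously efficient: $\max_S|\hat\gamma_S-\gamma_S-\mathbb E_n\phi_S|=o_p(n^{-1/2})$.*

*(ii) Let $(\mathbb G_S)$ be centered Gaussian with covariances $E[\phi_S\phi_T]$. Under the maximum norm, the bounded-Lipschitz distance between the laws of $(\sqrt n(\hat\gamma_S-\gamma_S))_S$ and $(\mathbb G_S)_S$ tends to zero.*

*(iii) If $\min_S\|\phi_S\|$ is bounded away from zero, then $\hat c=O_p(1)$, and the band covers all $\gamma_S$ with probability tending to $1-\alpha$.*

*The same statements hold jointly over both groups, and for the DiBGATT.*

*Proof.* See Appendix B.4. ∎

The condition on $d$ holds whenever $\log p$ grows at most polynomially in $n$. By (iii), the interval remains asymptotically valid for a set chosen from $\mathcal S$ after inspecting the estimates.

## 6 Optimality

Take $\varepsilon=1/4$, $B=1$ and $q=\infty$. Let $\hat\eta$ be a deterministic collection of fits as in Step 1. For $\mathbf a=(a_\pi,a_g,a_e,a_m)\in[0,1]^4$, let $\mathcal P(\hat\eta,\mathbf a)$ contain the laws that satisfy Assumptions 1–3 and under which the errors of $\hat\eta$ are at most $\mathbf a$ in both groups. The minimax risk is
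$$\mathfrak R_n(\mathcal S,\mathbf a)=\sup_{\hat\eta}\ \inf_{\tilde\gamma}\ \sup_{P\in\mathcal P(\hat\eta,\mathbf a)}E_P\max_{S\in\mathcal S}|\tilde\gamma_S-\gamma^\Delta_S|.$$
The first supremum runs over fits with a nonempty class. The estimator $\tilde\gamma$ may use $\hat\eta$ and $\mathbf a$.

**Theorem 4 (Minimax Risk).** *Put $x=\min\{1,(\log d)/n\}$, $\underline a=\min(a_\pi,a_g)$ and*
$$b=\sqrt{\log(2w)/n}+a_\pi a_g+a_ea_m.$$
*For every family $\mathcal S$, we have $\mathfrak R_n\le C\min\{1,b+x\}$. If $a_ea_m\le a_g$, then also*
$$\mathfrak R_n\ge c\min\Big\{1,\ b+\frac{x}{\log(2+x/\underline a^2)}\Big\},$$
*where the fraction is zero if $\underline a=0$. Both bounds also hold for each BGATT.*

*Proof.* The upper bound follows from Theorems 1 and 2, using the zero estimator when $b+x\ge1$. The lower bound is proved in Appendix C. ∎

The bounds differ only by a logarithm in the last term. They give the exact order $\min\{1,b\}$ whenever $\log d\le\sqrt n$. The first term of $b$ is unavoidable even when every nuisance function is known. Its order in common designs is as follows.

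| Balancing sets | Leading error |
|---|---|
| Covariates added in a fixed order | $n^{-1/2}$ |
| One covariate at a time | $\sqrt{\log(2p)/n}$ |
| All sets of size at most $s\le p/2$ | $\sqrt{s\log(ep/s)/n}$ |
| All subsets | $\sqrt{p/n}$ |

The logarithmic gap does not affect the threshold for $\sqrt n$-estimation.

**Corollary 1 (When Product Rates Suffice).** *For a sequence of families, the following are equivalent.*

*(a) $\mathfrak R_n=O(n^{-1/2})$ for every sequence $\mathbf a\to0$ with $a_\pi a_g+a_ea_m=o(n^{-1/2})$.*

*(b) $w=O(1)$ and $\log d=O(\sqrt n)$.*

*Proof.* The upper bound shows that (b) implies (a). If $w$ is unbounded, (a) fails at $\mathbf a=0$. If $M_n=\sqrt n\,x\to\infty$ along a subsequence, take $a_e=a_m=0$ and $a_\pi^2=a_g^2=n^{-1/2}/M_n$ there. Then $\sqrt n\,\mathfrak R_n\ge cM_n/\log(2+M_n^2)\to\infty$. ∎

## 7 Extension to Order-Free Decompositions

Sequential attributions depend on the order of the covariates (Gelbach, 2016). Averaging over orders gives the Shapley decomposition (Shorrocks, 2013). Inference on related Shapley parameters is studied by Williamson and Feng (2020) and Quintas-Martinez et al. (2024).

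For an ordering $\sigma$, put $\nabla^\sigma_j\gamma=\gamma_{S\cup\{j\}}-\gamma_S$, where $S$ contains the predecessors of $j$. Let $\theta_j$ and $\varphi_j$ be the averages of $\nabla_j^\sigma\gamma$ and $\nabla_j^\sigma\phi$ over all orderings. Draw $M$ independent uniform orderings and apply Section 5.2 separately to each resulting chain. Let $\hat\theta_j$ be the average of the $M$ estimated increments.

**Proposition 3 (Shapley Decomposition).** *Let Assumptions 1–3 hold for the family of all subsets. Compute $r_n$ from the errors over that family, but with $w=1$ and $h=p+1$. Then*
$$\max_{j\le p}|\hat\theta_j-\theta_j-\mathbb E_n\varphi_j|=O_p(r_n+M^{-1/2}),\qquad \sum_{j\le p}E(\mathbb E_n\varphi_j)^2\le C/n.$$

*Proof.* Proposition 1 and inequality (4) in Appendix A give $\sum_j\{(\nabla_j^\sigma\gamma)^2+\|\nabla_j^\sigma\phi\|^2\}\le C$ for every $\sigma$. Jensen's inequality yields the second claim. The same bound shows that the Monte Carlo error in averaging the vectors $(\nabla_j^\sigma\gamma+\mathbb E_n\nabla_j^\sigma\phi)_j$ has expected squared Euclidean norm at most $C/M$. The remaining error is at most twice the average of the $M$ remainders in Theorem 2, which is $O_p(r_n)$. ∎

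Under Assumption 4, the growth condition of Theorem 3 and $M\ge n$, all $p$ attributions are therefore estimated simultaneously at rate $n^{-1/2}$. This includes $p\ge n$, where the $2^p$ underlying BGATTs cannot be estimated consistently in the maximum norm.

## 8 Conclusion

The cost of searching over balancing sets is governed by the number of mutually non-nested sets. For families of bounded width, the product rates needed for one BGATT deliver efficient simultaneous inference, up to a doubly exponential limit on the height that no estimator can avoid. Our expansion and risk bounds cover every width, while exact coverage is proved for bounded width. The numerical constants in Steps 2 and 3 were chosen for the proofs and have not been tuned for small samples.

## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

Let $F=1+|Y|$. Every score with arguments in the ranges of Step 1 is bounded by $CF$. For any such arguments, $G=CF$ satisfies
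$$|\psi(u,v,e',m')-\psi(u',v',e',m')|\le G(|u-u'|+|v-v'|),\qquad \|Gf\|\le C\|f\|_\mu.\tag{3}$$
The second inequality holds for functions $f$ of $X_S$, $S\in\mathcal S$. It follows from Assumption 3 and $E[DA\mid X_S]\ge\varepsilon^2$.

For nested $S,T$, put $\operatorname{dist}(S,T)^2=\|u_S-u_T\|_\mu^2+\|v_S-v_T\|_\mu^2$. By (2) and (3),
$$|\gamma_S-\gamma_T|+\|\psi_S-\psi_T\|+\|\phi_S-\phi_T\|\le C\operatorname{dist}(S,T).\tag{4}$$

Cut each chain into blocks, starting a new block when the distance from the first set of the current block exceeds $\delta$. Let $S^\delta$ be the first set in the block of $S$. By (1),
$$\operatorname{dist}(S,S^\delta)\le\delta,\qquad \#\{S^\delta:S\in\mathcal S\}\le w(1+2/\delta^2).\tag{5}$$

In the next two lemmas, $N\in\{n/4,n\}$ and $\log(nw)\le L\le n$.

**Lemma 1.** *Let $C_0\ge1$. Let $\mathcal F$ contain at most $e^{C_0L}$ functions, each with $|f|\le C_0F$ and $\|f\|\le s$. Suppose that, for every $\delta\ge C_0\sqrt{L/n}$, it is covered by $(2w+1/\delta)^{C_0}$ balls of radius $\delta$ in $L^2(P)$. Then, with $C$ also depending on $C_0$,*
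$$E\max_{f\in\mathcal F}|(\mathbb E_N-E)f|\le C\big\{\omega(s)/\sqrt n+(L/n)^{1-1/q}\big\}.$$

*Proof.* Put $K=(1+B)(n/L)^{1/q}$. The parts of the functions on $\{F>K\}$ contribute at most $2C_0E[F\mathbf 1\{F>K\}]\le C(L/n)^{1-1/q}$. Removing them does not increase distances, so we may assume $|f|\le C_0K$.

For $M$ functions bounded by $CK$ with norms at most $\delta$, Lemma 19.33 of van der Vaart (1998) bounds the expected maximum by
$$C\big\{\delta\sqrt{\log(2M)/n}+K\log(2M)/n\big\}.\tag{6}$$
Let $\delta_*=C_0K\sqrt{L/n}$. If $s\le\delta_*$, then (6) gives $CKL/n$, as required.

Otherwise put $\delta_j=2^{-j}s$, and let $j_*$ be the last index with $\delta_j\ge\delta_*$. Choose $2\delta_j$-nets inside $\mathcal F$, and let $f_j$ be the net point closest to $f$. Write
$$f=f_0+\sum_{j=1}^{j_*}(f_j-f_{j-1})+(f-f_{j_*}).$$
At level $j$, the norms are at most $C\delta_j$ and $\log(2M)\le C\min\{L,\log(2w+1/\delta_j)\}$. Since $\delta_j\ge\delta_*$, the first term of (6) dominates. These levels contribute at most $C\sum_j\omega(\delta_j)/\sqrt n\le C\omega(s)/\sqrt n$. The last difference has norm at most $4\delta_*$ and contributes $CKL/n$. ∎

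**Lemma 2.** $E\max_S\mathbb E_N|\psi_S-\psi_{S^{1/n}}|\le C(L/n)^{1-1/q}$.

*Proof.* For a block at resolution $1/n$ with first set $T$, let $\Lambda$ be the pointwise maximum of $|u_S-u_T|+|v_S-v_T|$ over the block. Doob's $L^2$ inequality gives $\|\Lambda\|_\mu\le4/n$. By (3), $|\psi_S-\psi_T|\le G\Lambda$ and $\|G\Lambda\|\le C/n$. Apply Lemma 1 to the at most $w(1+2n^2)$ functions $G\Lambda$, and add their means. ∎

### A.2 Completion of the proof

If $\log(nw)>n$, the bound follows from $|\phi_S|\le CF$. Otherwise take $L=\log(nw)$. By (4) and (5), Lemma 1 applies to $\{\phi_{S^{1/n}}\}$ with $s=C$. Lemma 2 and (4) control $\phi_S-\phi_{S^{1/n}}$. Finally, $(L/n)^{1-1/q}\le C\sqrt{\log(2w)/n}$ because $q>2$. ∎

## Appendix B: Asymptotic Properties

If $\ell>n$, Theorem 2 follows from the envelope $CF$. We therefore assume $\ell\le n$, and note that $\ell>2$. Until the rotations are pooled, we fix one rotation and condition on its training fold.

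For $f\in[0,1]$, Bernstein's inequality gives $|\mathbb E_Nf-Ef|\le\sqrt{2tEf/N}+2t/(3N)$ with probability at least $1-2e^{-t}$. For $N=n/4$, this implies
$$\big|\sqrt{\mathbb E_Nf}-\sqrt{Ef}\big|\le4\sqrt{t/n}.\tag{7}$$

### B.1 The screening step

Since $|\mathcal K|\le n$, Step 2 retains at most $2n^3d$ sets per chain, and at most $e^{4\ell}$ in total.

**Lemma 3.** *With probability at least $1-6/n^3$, for all $S\in\mathcal S$,*
$$\operatorname{dist}(S,S^-)\le C\big(a+\sqrt{\ell/n}\big),\qquad|\gamma_S-\gamma_{S^-}|\le C(a_\pi a_g+\ell/n).$$

*Proof.* **The loss.** The function $\rho_\kappa$ is even and convex. It satisfies $\rho_\kappa(x)\le\min(|x|,x^2/\kappa)$ and $\rho_\kappa(2x)\le4\rho_\kappa(x)$. Hence
$$\rho_\kappa(x+y)\le2\rho_\kappa(x)+2\rho_\kappa(y).\tag{8}$$
For $|x|,|y|\le1$, we also have
$$x^2+y^2\le2J_1(x,y),\qquad|xy|\le2J_\kappa(x,y).\tag{9}$$
To check the second inequality, assume $\kappa\le1$ by symmetry. If $|x|>\kappa$, then $|xy|\le|x|\le2\rho_\kappa(x)$. Otherwise $|xy|\le x^2/(2\kappa)+\kappa y^2/2\le J_\kappa(x,y)$.

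Let $J_\kappa[s,t]$ be the score computed from $\mu$ and the true $u,v$. By Proposition 1 and Jensen's inequality, it is nondecreasing in $t$. Together with (8), this gives
$$J_\kappa[s',t']\le4J_\kappa[s,t]\quad\text{whenever }[s',t']\subset[s,t].\tag{10}$$

**Heavy intervals.** Let $\alpha_f=\max\{1/n,\max_S\|\hat f_S-f_S\|_\mu\}\le1$ for $f\in\{u,v\}$, and put
$$\eta_\kappa=\alpha_u^2/\kappa+\kappa\alpha_v^2+\ell/n.$$
In the full bisection tree of a chain, call an interval *heavy* if its true score exceeds $\eta_\kappa$. By (1), the true scores at any one depth sum to at most $2n$. Since $\eta_\kappa>2/n$, there are fewer than $n^2d$ heavy intervals.

Let $\mathcal N_\kappa$ consist of the root and the children of heavy intervals. It has at most $3n^2d$ members and does not depend on the screening fold.

Apply (7) with $t=6\ell$ to $DAJ_\kappa/2$, evaluated at the fitted increments. Do this for all chains, all $\kappa$ and all $I\in\mathcal N_\kappa$. The total failure probability is at most $6/n^3$. By (8), the population score of the fitted increments and the true score are each at most twice the other plus $8\eta_\kappa$. So, outside the failure event, there is an absolute constant $C_1$ with
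$$\hat J_\kappa[I]\le C_1(J_\kappa[I]+\eta_\kappa),\qquad J_\kappa[I]\le C_1(\hat J_\kappa[I]+\eta_\kappa)\qquad(I\in\mathcal N_\kappa).$$

**The algorithm.** Suppose that all current intervals lie in $\mathcal N_\kappa$, as they do initially. If the largest empirical score exceeds $2C_1\eta_\kappa$, the interval being split is heavy, so its children also lie in $\mathcal N_\kappa$. This can happen fewer than $n^2d$ times.

Within its budget, the algorithm therefore reaches a partition whose intervals lie in $\mathcal N_\kappa$ and have empirical scores at most $2C_1\eta_\kappa$. Their true scores are at most $C\eta_\kappa$. The final partition refines this one, so (10) gives
$$\mu\big[J_\kappa(u_S-u_{S^-},v_S-v_{S^-})\big]\le C\eta_\kappa\qquad\text{for all }S,\kappa.$$

Taking $\kappa=1$ and using (9) proves the first claim. For the second, take $\kappa\in\mathcal K$ within a factor two of $\alpha_u/\alpha_v\in[1/n,n]$. Then $\eta_\kappa\le C(a_\pi a_g+\ell/n)$, and (2) and (9) apply. ∎

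### B.2 The rounding step

**Lemma 4.** *Given the screening fold, the following hold with probability at least $1-8/n^3$ for every chain and each $f\in\{u,v\}$. Write $\beta=\max_S\|\hat f_S-f_S\|_\mu$.*

*(i) For retained $T$, the function $\tilde f_T$ depends only on $X_T$, and $\|\tilde f_T-f_T\|_\mu\le33\beta$.*

*(ii) For each grid value $\delta$, the functions $\tilde f_T$ are covered by at most $1+4/\delta^2$ balls of $\|\cdot\|_\mu$-radius $2\delta$, centered at fits from that chain.*

*Proof.* Apply (7) with $t=9\ell$ to $DA(\hat f_T-\hat f_{T'})^2$ for retained pairs in the same chain. There are at most $4wn^6d^2$ such functions. With the stated probability, all empirical and population distances differ by at most $12\sqrt{\ell/n}$. This is at most $\delta/4$ for every grid value.

If $\delta\ge8\beta$, consecutive $\delta$-anchors satisfy
$$\|f_T-f_{T'}\|_\mu>\delta-\delta/4-2\beta\ge\delta/2.$$
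By (1), such a $\delta$ is not crowded. So if rounding occurs, then $\hat\delta<16\beta$ and $\|\tilde f_T-\hat f_T\|_\mu\le2\hat\delta$. The anchor used is contained in $T$. This proves (i).

If $\delta$ is not crowded, its anchors cover all the $\hat f_T$ at radius $2\delta$, and hence all the $\tilde f_T$. If $\delta$ is crowded, then $\delta<\hat\delta$. In that case there are at most $1+4/\hat\delta^2$ distinct functions $\tilde f_T$, because $\hat\delta$ is not crowded. This proves (ii). ∎

### B.3 Proof of Theorem 2

Condition on the three folds not used for evaluation, and suppose that the events of Lemmas 3 and 4 hold. Their complement contributes at most $C/n^3$ in expectation, because of the envelope $CF$.

**Bias.** Let $T=S^-$, $o=e/(1-e)$ and $\hat o=\hat e/(1-\hat e)$. We have $E[ADf]=E[A(1-D)of]$ for functions $f$ of $X$, and $E[Df]=\mu(f/\pi_T)$ for functions $f$ of $X_T$. These identities give
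$$E\hat\psi_S-p_D\gamma_T=-\frac{4B}\varepsilon\mu\big[(\tilde u_T-u_T)(\tilde v_T-v_T)\big]+\frac1\varepsilon E\big[A(1-D)\tilde u_T(\hat o-o)(\hat m-m)\big].$$
Since $E\psi_S=p_D\gamma_S$, Cauchy–Schwarz and Lemmas 3 and 4 yield
$$\max_S|E(\hat\psi_S-\psi_S)|\le C(a_\pi a_g+a_ea_m+\ell/n).\tag{11}$$

**Empirical process.** Consider the class $\mathcal F=\{\hat\psi_S-\psi_{S^{1/n}}:S\in\mathcal S\}$. It has at most $e^{7\ell}$ members and envelope $CF$.

Replacing $(e,m)$ by $(\hat e,\hat m)$ changes a score by at most $CFA(|\hat e-e|+|\hat m-m|)$. With (3) and Lemmas 3 and 4, all norms in $\mathcal F$ are therefore at most $C(a+\sqrt{\ell/n})$.

Within each chain, combine the covers of $\tilde u$ and $\tilde v$ from Lemma 4 with the blocks in (5). By (3), this covers $\mathcal F$ by $w(1+C/\delta^2)^3$ balls of radius $\delta$, for every $\delta\ge C\sqrt{\ell/n}$.

Apply Lemmas 1 and 2 with $L=\ell$. Since $\omega(\sqrt{\ell/n})/\sqrt n\le C\ell/n$, we obtain
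$$E\max_S|(\mathbb E_{n/4}-E)(\hat\psi_S-\psi_S)|\le C\big\{\omega(a)/\sqrt n+(\ell/n)^{1-1/q}\big\}.\tag{12}$$

The right sides of (11) and (12) depend only on this rotation's training fold, and their sum is at most $Cr_n$. Divide by that sum, take expectations and add the four rotations. This gives $E[r_n^{-1}\max_S|\mathbb E_n(\hat\psi_S-\psi_S)|]\le C$.

**Normalization.** We have the identity
$$\hat p_D(\hat\gamma_S-\gamma_S-\mathbb E_n\phi_S)=\mathbb E_n(\hat\psi_S-\psi_S)+(p_D-\hat p_D)\mathbb E_n\phi_S+(\mathbb E_nD-\hat p_D)\gamma_S.$$
The last term is bounded, and it vanishes outside an event of probability $e^{-cn}$.

By Hoeffding's inequality, $|p_D-\hat p_D|\le\sqrt{\log n/n}$ outside an event of probability $2/n^2$. Use Cauchy–Schwarz on that exceptional event and Theorem 1 elsewhere. The middle term then has expected maximum at most $C\ell/n$. Since $\hat p_D\ge\varepsilon/2$ and $r_n\ge\ell/n$, the theorem follows. ∎

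**One-sided overlap.** Suppose the lower bound on $e$ is replaced by $p_D\ge\varepsilon$, as in BHJ. Then (3) still holds for $e'=e$, with $G=CF\{D+A(1-D)o\}$. So Theorem 1 is unchanged, and (12) holds for scores that use the true $e$. Using $\hat e$ instead adds one of at most $e^{4\ell}$ functions, each of norm at most $Ca_e$. By truncation and (6), Theorem 2 remains valid with $a_e\sqrt{\ell/n}$ added inside the maximum defining $r_n$.

### B.4 Proof of Theorem 3

The hypotheses give $\sqrt n\,r_n=o_p(1)$, which proves (i).

Fix $\delta\in(0,1)$. Apply Lemma 1 to $\{\phi_{S^{1/n}}-\phi_{S^\delta}\}$, and use Lemma 2, both with $L=\log(nw)$. This gives
$$E\max_S\sqrt n\,|\mathbb E_n(\phi_S-\phi_{S^\delta})|\le C\omega(\delta)+o(1).\tag{13}$$
By (4), (5) and Dudley's entropy bound, we also have $E\max_S|\mathbb G_S-\mathbb G_{S^\delta}|\le C\omega(\delta)$ and $E\max_S|\mathbb G_S|=O(1)$.

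The number of sets $S^\delta$ is bounded in $n$. Every subsequence therefore has a further subsequence along which this number is constant and the covariance matrix converges. Lyapunov's central limit theorem applies there, since $q>2$. Letting $\delta\downarrow0$ proves (ii).

For (iii), multiplying by an independent sign $V$ preserves envelopes and distances. Hence (13) also holds for $V\phi_S$. On the sets $S^\delta$, the sample covariances are consistent, and $\mathbb E_nF^{\min(q,3)}=O_p(1)$. So Lyapunov's theorem applies conditionally on the data. The conditional law of $(\sqrt n\,\mathbb E_n[V\phi_S])_S$ thus approaches that of $(\mathbb G_S)_S$ in bounded-Lipschitz distance, in probability.

Next, note that
$$\hat p_D\hat\phi_S-p_D\phi_S=(\hat\psi_S-\psi_S)-D(\hat\gamma_S-\gamma_S).$$
The proof of (12), applied to $V\mathcal F$, then gives $\max_S\sqrt n|\mathbb E_n[V(\hat\phi_S-\phi_S)]|=o_p(1)$. Applied to absolute values, it gives $\max_S\mathbb E_n|\hat\psi_S-\psi_S|=o_p(1)$. For every $K$,
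$$\mathbb E_n(\hat\psi_S-\psi_S)^2\le CK\,\mathbb E_n|\hat\psi_S-\psi_S|+C\,\mathbb E_n[F^2\mathbf 1\{F>K\}].$$
Uniform integrability of $F^2$ yields $\max_S\mathbb E_n(\hat\phi_S-\phi_S)^2=o_p(1)$. The same truncation, Lemma 2 and Hoeffding's inequality over the sets $S^{1/n}$ give $\max_S|(\mathbb E_n-E)\phi_S^2|=o_p(1)$. Thus $\hat\sigma_S/\|\phi_S\|\to1$ uniformly, in probability.

Both the studentized maximum and its bootstrap version therefore approach the law of $M^*=\max_S|\mathbb G_S|/\|\phi_S\|$. For maxima of absolute values of centered unit-variance Gaussians, Corollary 2.1 of Chernozhukov et al. (2014) states that
$$\sup_tP(|M^*-t|\le\epsilon)\le4\epsilon(EM^*+1).$$
Since $EM^*=O(1)$, both approximations also hold in Kolmogorov distance. This proves the coverage claim and $\hat c=O_p(1)$.

The argument is unchanged with index set $\mathcal S\times\{0,1\}$, and hence applies to differences across groups. ∎

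## Appendix C: Proof of the Lower Bound in Theorem 4

We bound the risk below by each term separately. All constructions set $Y_0=0$, and $Y=0$ when $Z=0$. The BGATT of group 0 is then zero, so it suffices to treat $z=1$. For group 0 we use the fits $1-\hat\pi_S$, $\hat e$ and $\hat g_S=\hat m=0$. Assumption 1 holds on setting $Y_1(0)=m$ for treated units.

We use Le Cam's bound. Suppose two mixtures of sample laws have total variation distance $\tau$, and every target in one is at least $s$ from every target in the other. Then the risk is at least $s(1-\tau)/4$.

Sections C.1 and C.2 share a design. Let $U\in\{-1,0,1\}$ be symmetric, and let $D$ be a fair coin independent of $(U,X)$. Set
$$P(Z=1\mid U,X,D)=\tfrac12+\tfrac U4,\qquad Y=DZU.$$
Then $e=1/2$ and $m=0$, and we take both fits to be exact. With $\bar U_S=E[U\mid X_S]$,
$$\pi_S=\frac12+\frac{\bar U_S}4,\qquad g_S=\frac{2\bar U_S+E[U^2\mid X_S]}{2+\bar U_S}.\tag{14}$$
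In particular, $g_S=U$ when $U$ is revealed, and $g_S=1/2$ when $U$ is a hidden fair sign.

### C.1 The width term

Take an antichain $S_1,\dots,S_w$ of nonempty sets. Let $U$ be a fair sign, and let $I_j\sim\text{Bernoulli}(\lambda_j)$ independently. Regard $I_jU$ as an element of $\mathbb Z_3$.

Independently for each $j$, draw shares $(s_{jk})_{k\in S_j}$ in $\mathbb Z_3$, uniformly subject to $\sum_ks_{jk}=I_jU$. Let $X_k$ encode all shares with second index $k$. A proper subset of the shares of message $j$ is uniform and independent of the message. Thus $X_S$ reveals exactly the messages $I_jU$ with $S_j\subseteq S$.

It follows that $\bar U_S=U$ if one of these messages is nonzero, and $\bar U_S=0$ otherwise. As functions of $X_S$, the nuisances (14) do not depend on $\lambda$, so we may take all fits to be exact. By the antichain property, $\gamma_{S_j}=(1-\lambda_j)/2$.

Let $P_0$ have all $\lambda_j=1/2$. Let $P_j$ raise $\lambda_j$ alone by $t$, where $4t^2=\min\{1/4,\log(1+w)/n\}$. The likelihood ratios $dP_j^n/dP_0^n$ are independent under $P_0^n$, so
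$$\chi^2\Big(\frac1w\sum_jP_j^n,\ P_0^n\Big)=\frac{(1+4t^2)^n-1}w\le1.$$
The total variation distance is at most $1/2$, and the separation is $t/2$. Hence
$$\mathfrak R_n\ge t/16\ge c\min\{1,\sqrt{\log(2w)/n}\}.$$

### C.2 The height term

If $h\le4$ or $\underline a=0$, this term is covered by C.1. Otherwise put $k=\lfloor\log_2(h-1)\rfloor\ge2$, so that $d=k+2\le k^2$. Choose a chain $S_0\subsetneq\dots\subsetneq S_{2^k}$ and coordinates $c_t\in S_t\setminus S_{t-1}$. Set
$$\varrho=\min\Big\{1,\frac{\underline a^2}{36x}\Big\},\qquad\lambda=\frac{x}{4\log(2/\varrho)}\le x.$$

**The laws.** Take a binary tree of depth $k$, with leaves $1,\dots,2^k$ from left to right. The unknown parameter marks one child of every internal node. Following the marks from the root leads to a leaf $t^*$.

Each unit labels the tree independently, as follows.

- The root has label $U$, where $P(U=1)=P(U=-1)=\lambda/2$.
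- Both children of a node labeled 0 are labeled 0.
- At a node with nonzero label, the marked child copies the label. The other child receives an independent label, equal to $1$ or $-1$ with probability $\varrho/2$ each, and 0 otherwise.

If $U=0$, set all readings $R_t$ to zero. Otherwise, let $\nu$ be the deepest node with nonzero label on the path to leaf $t$. Let $R_t$ be the label of $\nu$ if $\nu=t$, or if $t$ lies in the right subtree of $\nu$. Let $R_t=0$ in the remaining case.

Set $X_{c_t}=U^2(2+R_t)$, and set the other covariates to zero. Then $X_{c_t}$ determines $(U^2,R_t)$, and the map from labels to covariates does not involve the marks.

**Accuracy of the fits.** For $t\ne t^*$, consider the first node on the path to $t$ that leaves the marked path. If its label is zero, then $R_t=U\mathbf 1\{t>t^*\}$. Otherwise, $R_t$ is determined by the labels in its subtree. Also $R_{t^*}=U$. Consequently,
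$$\|R_t-U\mathbf 1\{t\ge t^*\}\|\le2\sqrt{\lambda\varrho},$$
and $(R_t)_{t<t^*}$ is independent of $U$ given $U^2$.

If $S\in\mathcal S$ contains no $c_t$, the fits $\hat\pi_S=1/2$ and $\hat g_S=\lambda/2$ are exact. Otherwise, let $t$ be the largest index with $c_t\in S$. Define the fits by substituting $(R_t,U^2)$ for the two conditional moments in (14).

Since $\bar U_S=E[U\mathbf 1\{t\ge t^*\}\mid X_S]$ and $R_t$ is a function of $X_S$, we have $\|R_t-\bar U_S\|\le2\sqrt{\lambda\varrho}$. Both expressions in (14) are 3-Lipschitz in $\bar U_S$ when $U^2=1$, and the fits are exact when $U=0$. So both errors are at most $6\sqrt{\lambda\varrho}\le\underline a$, for every marking and every $S\in\mathcal S$.

Moreover, $\gamma_{S_t}=(\lambda/2)\mathbf 1\{t<t^*\}$. Markings with different $t^*$ therefore have targets at least $\lambda/2$ apart.

**Indistinguishability.** Give the marks independent uniform priors, and reveal all labels to the statistician. Call an internal node *tied* if its two children have equal labels in every sampled unit.

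Let $N$ count the units with $U\ne0$. Given the marks and the root labels, the $k$ internal nodes on the marked path are tied independently, each with probability $(\varrho/2)^N$. By Markov's inequality, $N\le2n\lambda$ with probability at least $1/2$. On that event,
$$(\varrho/2)^N\ge e^{-nx/2}\ge d^{-1/2}\ge1/k.$$
So the marked path contains a tied node with probability at least $(1-e^{-1})/2$.

When it does, flip the mark at the first tied node on that path. The probability of the labels factors over nodes, and the factor at a tied node is unchanged by the flip. The law of $(D,Z,Y)$ given the labels does not involve the marks. The flip is thus a probability-preserving involution that fixes the data and changes $t^*$.

The losses of any estimator at two paired markings sum to at least $\lambda/2$. Therefore
$$\mathfrak R_n\ge\frac{(1-e^{-1})\lambda}8\ge\frac{cx}{\log(2+x/\underline a^2)}.$$

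### C.3 The product terms

Pick $j\in S\in\mathcal S$. Let $X_j$ be uniform on $\{1,\dots,2M\}$, with the other covariates constant. Let $U=\zeta(X_j)$, where the sign vector $\zeta$ is drawn uniformly among those summing to zero.

As $M\to\infty$, the sampled values of $X_j$ are distinct with probability tending to one, and their signs are drawn without replacement from a balanced urn. The mixture of sample laws therefore approaches, in total variation, the *null law* in which the $U_i$ are independent fair signs, independent of $X$. We use the fits $\hat\pi_T=\hat e=1/2$ and $\hat g_T=\hat m=0$ for all $T\in\mathcal S$.

**The balancing pair.** Put $\alpha=a_\pi/2$ and $\beta=a_g$. Let $D$ be an independent fair coin, and let $P(Z=1\mid U,X,D)=(1+\alpha U)/2$. When $DZ=1$, let $Y=\pm1$ have conditional mean $\beta U$. Otherwise let $Y=0$.

Given $\zeta$, sets containing $j$ have $\pi=(1+\alpha U)/2$ and $g=\beta U$, so $\gamma_S=0$. The other sets, and all sets under the null law, have $\pi=1/2$ and $g=\alpha\beta$. All these laws satisfy the error bounds. Le Cam's bound gives $\mathfrak R_n\ge a_\pi a_g/8$.

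**The DiD pair.** Put $\alpha=a_e/2$ and $\beta=a_m$. Let $Z$ be an independent fair coin, and let $P(D=1\mid U,X,Z)=(1+\alpha U)/2$. When $Z=1$, let $Y=\pm1$ have conditional mean $\beta U$, whatever the value of $D$.

Given $\zeta$, we have $m=\beta U$, and $\pi_T=1/2$ and $g_T=\gamma_T=0$ for all $T$. Under the null law, $e=\pi_T=1/2$, $m=-\alpha\beta$, and $g_T=\gamma_T=2\alpha\beta=a_ea_m\le a_g$. All these laws again satisfy the error bounds, so $\mathfrak R_n\ge a_ea_m/4$.

Taking the largest of the four lower bounds completes the proof. ∎
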